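# The One-Pass Space Complexity of Support Vector Machines Across Dimension and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed to train a linear support vector machine in one pass over an arbitrarily ordered stream. Let $d$ be the dimension, $\lambda$ the regularization parameter and $\varepsilon$ the additive error. Up to logarithmic factors, we show that the answer is $d(\lambda\varepsilon)^{-d/(d+1)}$ bits in every dimension, as long as $\lambda$ is at least an explicit power of $\varepsilon$. This range includes constant $\lambda$, where it closes the gaps left open by Andoni, Burns, Li, Mahabadi and Woodruff. Weaker regularization gives different answers. Once $d$ is logarithmic, the complexity is $\min\{d/(\lambda\varepsilon),\,d^{3/2}\lambda^{-1/2}\varepsilon^{-3/2}\}$, so the bound given by stochastic gradient descent stops being optimal at $\lambda\approx\varepsilon/d$. For fixed $d$ and $\varepsilon$, the complexity is $\lambda^{-(d-1)/(2d+2)}$. The main lower bounds place the data on a lattice, whose empty slabs keep the hinge loss affine near every classifier that is probed.

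## 1 Introduction

The *support vector machine* (SVM) fits a linear classifier to examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, with $\|x_i\|\le1$, by minimizing
$$
F(\theta,b)=\frac\lambda2\|(\theta,b)\|^2+\frac1n\sum_{i=1}^n\max\{0,\,1-y_i(\langle\theta,x_i\rangle+b)\}.
$$
Suppose that the examples can be read only once, and that we want a point whose value is within $\varepsilon$ of the minimum. One can keep $O(1/(\lambda\varepsilon))$ random examples and run stochastic gradient descent on them [1], which uses $O(d/(\lambda\varepsilon))$ words. The question is whether a smaller summary suffices.

Andoni et al. [2] initiated the study of this question. For constant $\lambda$, they gave algorithms using about $\varepsilon^{-1/2}$ space for $d=1$ and $\varepsilon^{-4/5}$ for $d=2$. Their lower bounds were $\Omega(\varepsilon^{-1/4})$ for $d=2$ and $\Omega(\varepsilon^{-1/2})$ for $d\ge3$, both with $\lambda$ tending to zero, and $\Omega(\varepsilon^{-1/2})$ for constant $\lambda$ in logarithmic dimension. They had no lower bound for $d=1$, and they posed these gaps as an open problem. Li, Lin and Woodruff [3] later showed that *evaluating* the loss at a bounded query takes $\tilde\Theta(\varepsilon^{-2d/(d+3)})$ bits in fixed dimension. This gives an upper bound for optimization, but no lower bound. The hard-margin problem, which has a different notion of error, is studied in [4, 5, 6].

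Our contributions are as follows.

- We prove that the complexity is $\tilde\Theta(d(\lambda\varepsilon)^{-d/(d+1)})$ in every dimension when $\lambda$ is not too small. At constant $\lambda$, optimization is therefore polynomially easier than evaluation in every fixed dimension $d\ge2$.
- In dimension at least logarithmic, we determine the joint dependence on $d$, $\lambda$ and $\varepsilon$. It has a transition at $\lambda\approx\varepsilon/d$, and it also determines the sample complexity of the SVM objective.
- We determine the complexity for all small $\lambda$ when $d=1$, and its growth as $\lambda\to0$ in every fixed dimension.

One region remains unresolved. If $d\ge2$ is sublogarithmic and $\lambda$ is below the threshold of Theorem 2.1(a), our bounds do not determine the *joint* dependence on $\lambda$ and $\varepsilon$. We also make no claim about running time.

### Notation

We write $w=(\theta,b)$, $z=y(x,1)$ and $s_+=\max\{0,s\}$. Thus $\|z\|\le\sqrt2$. The *residual* of an example is $u_z(w)=1-\langle z,w\rangle$, and the example is *active* at $w$ if its residual is positive. The average of the losses $u_z(w)_+$ is $f(w)$, so $F=f+\frac\lambda2\|\cdot\|^2$. The minimizer of $F$ is $w^\star$ and the minimum is $F^\star$. A point $w$ is an *$\alpha$-solution* if $F(w)\le F^\star+\alpha$.

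Logarithms are binary, and $L=\log(1/(\lambda\varepsilon))$. The letters $c$ and $C$ denote positive absolute constants that may change between uses. A tilde hides a fixed power of $\log(nd/(\lambda\varepsilon))$.

## 2 The Streaming SVM Problem

### 2.1 Model

An algorithm reads $n$ examples in an order fixed in advance. From its final state, it must output an $\varepsilon$-solution with probability at least $2/3$. Its memory is the number of bits that it retains after each example. Let $S=S(n,d,\lambda,\varepsilon)$ be the least possible memory. Throughout, $\lambda\le10^{-3}$, $\varepsilon$ is below a sufficiently small constant, and $n\ge(\lambda\varepsilon)^{-3}$. The lower bounds allow free random bits and knowledge of the position in the stream.

We use three elementary facts.

1. By strong convexity, every $\alpha$-solution is within distance $\sqrt{2\alpha/\lambda}$ of $w^\star$.
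2. Since $F^\star\le F(0)=1$, every $1$-solution has norm at most $2/\sqrt\lambda$. On this ball, rounding the coordinates of the examples toward zero to $O(\log(d/(\lambda\varepsilon)))$ bits changes $F$ by at most $\varepsilon/4$. Our algorithms round their input in this way. It suffices for them to achieve error $O(\varepsilon)$, since $\varepsilon$ can be rescaled.
3. If $|u_z(w)|>\sqrt2\,\tau$, the loss of $z$ is affine on the ball of radius $\tau$ around $w$. This is the *sphere rule* of safe screening [7, 8].

### 2.2 Main Result

Define
$$
\nu_d=\frac{(d-1)(d-2)}{d^2+5d-2}.
$$
Thus $\nu_1=\nu_2=0$, $\nu_3=1/11$, and $\nu_d\to1$ as $d\to\infty$.

**Theorem 2.1 (Space Complexity).**

(a) For every $d\ge1$ and $\lambda=\Omega(\varepsilon^{\nu_d})$,
$$S=\tilde\Theta\big(d\,(\lambda\varepsilon)^{-d/(d+1)}\big).$$

(b) For $d\ge5L$ and $\varepsilon\le cL^{-9}$,
$$S=\tilde\Theta\left(\frac d{\lambda\varepsilon}\,\min\left\{1,\sqrt{d\lambda/\varepsilon}\right\}\right).$$

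(c) For $d=1$ and every $\lambda\le10^{-3}$, $S=\tilde\Theta(\varepsilon^{-1/2})$.

(d) For fixed $d\ge2$ and fixed $\varepsilon$, $S=\tilde\Theta(\lambda^{-(d-1)/(2d+2)})$.

The constants in (a) and (b) do not depend on $d$. In (a), they and the required smallness of $\varepsilon$ may depend on the constant in $\Omega(\cdot)$. The second hypothesis of (b) excludes only values of $\lambda$ that are exponentially small in a power of $1/\varepsilon$. We assemble the proof in Section 5.2.

## 3 Upper Bounds

### 3.1 Gradient Halving

A summary need not preserve the values of $f$ to accuracy $\varepsilon$. Suppose that $\tilde f$ is convex and $f-\tilde f$ is $\delta$-Lipschitz. Let $\tilde w$ minimize $\tilde f+\frac\lambda2\|\cdot\|^2$, and put $r=\|\tilde w-w^\star\|$. Strong convexity gives
$$
F(\tilde w)-F^\star\le\delta r-\frac\lambda2r^2\le\frac{\delta^2}{2\lambda}.\tag{1}
$$
It is therefore enough to preserve gradients to accuracy $\sqrt{\lambda\varepsilon}$. For each label, the gradient is a vector sum over a halfspace. Such sums can be preserved by standard tools: matchings with low crossing number [9], random halving [10], and merge-and-reduce [11].

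**Theorem 3.1 (Gradient Halving).** There is a deterministic algorithm that uses $\tilde O(d^4(\lambda\varepsilon)^{-d/(d+1)})$ bits.

The proof is in Appendix A.

### 3.2 Uniform Sampling

When $\lambda$ is small, a single example can have a large loss. The average loss near the optimum is still at most $2$, so such examples are rare. This leads to the second term in the next theorem.

**Theorem 3.2 (Uniform Sampling).** Let the examples follow any distribution, and define $f$ as the expected loss. With
$$
\tilde O\left(\min\left\{\frac1{\lambda\varepsilon},\ \sqrt{\frac d{\lambda\varepsilon^3}}\right\}\right)
$$
independent examples, the minimizer of the empirical objective is an $\varepsilon$-solution with probability at least $0.9$.

The proof, in Appendix B, combines the covering bound of Zhang [12] with a small-loss localization of the kind used in [13]. Independent reservoir samplers turn the theorem into a streaming algorithm that uses $\tilde O(d)$ bits per sampled example.

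## 4 Lower Bounds

### 4.1 Separation and Tilting

We describe a stream by two weighted sets of examples, a *prefix* and a *suffix*, whose masses sum to one. Together they always contain at most $1/(\lambda\varepsilon)+2$ distinct examples. A suffix *separates* two prefixes if the two resulting objectives have no common $2\varepsilon$-solution.

**Lemma 4.1 (Separation).** Suppose that $J$ prefixes have the same total mass, and that every two of them are separated by one of $Q$ suffixes. Then $S\ge c(\log J-1)/\log(2Q)$.

*Proof.* Let $\rho$ be the mass of a prefix. Round all masses up or down to multiples of $1/n$, so that each prefix has $\lfloor\rho n\rfloor$ examples and each suffix has the rest. Round the coordinates as in Fact 2. On the ball of radius $2/\sqrt\lambda$, every loss is at most $3/\sqrt\lambda$. Since $n\ge(\lambda\varepsilon)^{-3}$, the objective changes there by at most $\varepsilon/2$. An $\varepsilon$-solution of the stream is thus a $2\varepsilon$-solution of the weighted instance.

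Run $r=O(\log(2Q))$ independent copies of the algorithm. Call a prefix *successful* if, for every suffix, a strict majority of the copies is correct. By Hoeffding's inequality and a union bound, each prefix is successful with probability at least $1/2$. Fix the random bits so that at least $J/2$ prefixes are successful.

If two successful prefixes led to the same $r$ states, some copy would give an answer that is correct for both on a separating suffix. This is impossible, so $2^{rS}\ge J/2$. ∎

The next lemma lets a suffix add a prescribed linear function near a prescribed point.

**Lemma 4.2 (Tilting).** Let $w=(\theta,b)$ satisfy $\|\theta\|\ge1$ and $|b|\le\|\theta\|/2$. Let $g=(g_\theta,g_b)$ satisfy $\|g\|\le1/(16\|\theta\|)$, and let $\mu\in[1/2,1]$. There is a suffix of mass $\mu$ whose loss has gradient $g$ at $w$. It consists of two examples that lie in the span of $\theta$ and $g_\theta$ and have residuals at least $2/3$ at $w$.

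*Proof.* Put
$$
\mu_\pm=\frac{\mu\mp g_b}2,\qquad x_+=-\frac{b\,\theta}{\|\theta\|^2},\qquad x_-=x_++\frac{g_\theta-g_bx_+}{\mu_-},
$$
and give the example $(x_\pm,\pm1)$ mass $\mu_\pm$. We have $\mu_\pm\ge7/32$ and $\|x_+\|\le1/2$. Also,
$$
\|x_--x_+\|\le\frac{32}7\cdot\frac{\sqrt5}2\,\|g\|\le\frac1{3\|\theta\|}.
$$
Both points therefore lie in the unit ball. Their residuals are $1$ and $1+\langle\theta,x_--x_+\rangle\ge2/3$. The gradient is $-\mu_+(x_+,1)+\mu_-(x_-,1)=g$. ∎

### 4.2 Lattice Cuts

Informally, curvature of the loss hides small changes in its gradient, just as the regularizer does. To capture the dependence on $\lambda$, we need data whose loss is affine near the classifiers that we probe. We obtain this by restricting to halfspaces with short integer normal vectors.

Let $\mathcal X\subseteq\{0,\dots,k-1\}^m$. A *$q$-cut* is a pair $(a,t)$, where $a\in\{0,\dots,q\}^m$ is nonzero and $t$ is an integer with $0\le t\le(k-1)\|a\|_1$. The hyperplane $\langle a,X\rangle=t+\frac12$ is the center of a slab of width $1/\|a\|$ that has no lattice point in its interior. For $\zeta:\mathcal X\to\mathbb R^D$, put
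$$
\Sigma_{a,t}\,\zeta=\sum_{X\in\mathcal X:\ \langle a,X\rangle\le t}\zeta(X).
$$

**Theorem 4.3 (Lattice Cuts).** For all $m,k\ge1$, there is a positive integer $q\le Cmk^{1-1/m}$ with the following property. Let $|\mathcal X|=N$, and let $\mathcal G$ contain at least three quarters of all maps $\mathcal X\to\{\pm1\}^D$. Then $\mathcal G$ has a subset of size at least $e^{ND/8}/2$ in which all distinct $\xi,\xi'$ satisfy
$$
\max_{q\text{-cuts }(a,t)}\|\Sigma_{a,t}(\xi-\xi')\|\ge\frac{\sqrt{ND}}{18\,m\sqrt k}.
$$

The proof is in Appendix C. For $D=1$ and $N=k^m$, the right side has order $N^{1/2-1/(2m)}$, as in Alexander's discrepancy bound for arbitrary halfspaces [14]. The theorem says that halfspaces with wide empty slabs already achieve this order. The Fourier method for discrepancy is classical [15], and discrepancy has been used before to prove communication lower bounds [16].

### 4.3 Low-Dimensional Bound

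We encode $\xi$ as a set of positive examples on the lattice. Any two encodings have different gradients at a classifier corresponding to some cut. A suffix cancels the average of these gradients, after which the two objectives decrease in opposite directions.

**Theorem 4.4 (Low-Dimensional Bound).** For every $d\ge1$,
$$
S\ge\frac c{d^8L}\,\min\left\{(\lambda\varepsilon)^{-d/(d+1)},\ \varepsilon^{-2d^2/(d^2+5d-2)}\right\}.
$$

The proof is in Appendix D. The two terms are equal when $\lambda=\varepsilon^{\nu_d}$.

### 4.4 High-Dimensional Bound

In high dimension, a few coordinates decide which examples are active. The other coordinates carry $\Omega(d)$ bits per example. For small $\lambda$, these latter coordinates perturb the residuals substantially, so the residuals must be large. To keep the average loss bounded, we divide the data into groups and activate one group at a time.

**Theorem 4.5 (High-Dimensional Bound).** If $d\ge5L$ and $\varepsilon\le cL^{-9}$, then
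$$
S\ge\frac c{L^9}\cdot\frac d{\lambda\varepsilon}\,\min\left\{1,\sqrt{d\lambda/\varepsilon}\right\}.
$$

The proof is in Appendix E. Any learner that uses $s$ independent examples gives a streaming algorithm with $\tilde O(ds)$ bits. Under the hypotheses of Theorem 4.5, the sample size in Theorem 3.2 is therefore optimal among all learners, up to logarithmic factors.

## 5 Extension to Weak Regularization

### 5.1 Fixed Dimension

In fixed dimension, Theorem 3.1 ceases to be optimal as $\lambda\to0$. A better summary stores selected subset sums of the data.

**Theorem 5.1 (Weak Regularization).** For $d=1$, we have $S=\tilde O(\varepsilon^{-1/2})$. For fixed $d\ge2$ and fixed $\varepsilon$, we have $S=\tilde\Theta(\lambda^{-(d-1)/(2d+2)})$.

The proof is in Appendix F. In particular, some lower limit on $\lambda$ is necessary in Theorem 2.1(a).

### 5.2 Combining the Bounds

*Proof of Theorem 2.1.* Part (b) follows from Theorems 3.2 and 4.5. Part (c) follows from Theorems 4.4 and 5.1, and part (d) is contained in Theorem 5.1.

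For (a), first suppose that $d<5L$. Powers of $d$ are then absorbed by the tilde. Since $\lambda=\Omega(\varepsilon^{\nu_d})$, the minimum in Theorem 4.4 is $\Omega((\lambda\varepsilon)^{-d/(d+1)})$, which matches Theorem 3.1.

Now suppose that $d\ge5L$. Since $\lambda=\Omega(\varepsilon)$, we have $L=O(\log(1/\varepsilon))$, so (b) applies for small $\varepsilon$. The minimum in (b) is $\Theta(1)$, and $1\le(\lambda\varepsilon)^{-1/(d+1)}\le2$. This gives (a). ∎

## 6 Summary

We determined the one-pass space complexity of SVM training, up to logarithmic factors, in every dimension under moderate regularization. We also determined it under weak regularization in dimension one and in dimension at least logarithmic. In the remaining fixed dimensions, we found the exponent of $\lambda$ at fixed accuracy. The interpolation between parts (a) and (d) of Theorem 2.1 remains open.

## References

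[1] S. Shalev-Shwartz, Y. Singer and N. Srebro. Pegasos: Primal estimated sub-gradient solver for SVM. *ICML*, 2007.

[2] A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff. Streaming complexity of SVMs. *APPROX/RANDOM*, 2020. arXiv:2007.03633.

[3] Y. Li, H. Lin and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023. arXiv:2211.07132.

[4] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

[5] S. Assadi, N. Karpov and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[6] N. E. Çekirge, W. Gay and D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484, 2025.

[7] K. Ogawa, Y. Suzuki and I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. *ICML*, 2013.

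[8] T. Yoshida, I. Takeuchi and M. Karasuyama. Safe triplet screening for distance metric learning. arXiv:1802.03923, 2018.

[9] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

[10] J. Matoušek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 1993.

[11] A. Bagchi, A. Chaudhary, D. Eppstein and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms*, 3, 2007.

[12] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

[13] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

[14] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

[15] J. Beck and W. W. L. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

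[16] Z. Huang and K. Yi. The communication complexity of distributed ε-approximations. *FOCS*, 2014.

[17] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[18] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Annals of Statistics*, 25, 1997.

[19] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[20] Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 62, 2001.

## Appendix A. Proof of Theorem 3.1 (Gradient Halving)

Let $A$ be a multiset of $2B$ points in the unit ball. We give the arguments of [9, 10] in full, because we need polynomial dependence on $d$.

**Matching.** By the Sauer–Shelah lemma, halfspaces cut out at most $(2B+1)^{d+1}$ subsets of $A$. Represent each subset by a halfspace whose boundary avoids $A$, and give it weight one. A halfspace *crosses* a pair if it contains exactly one of its points.

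We claim that any $r\ge2$ points of $A$ include a pair crossed by at most a fraction $4r^{-1/d}\log(2B)$ of the weight, whatever the weights are. This is trivial if $r^{1/d}<4$. Otherwise, sample $s=\lceil r^{1/d}\rceil-2\ge r^{1/d}/2$ halfspaces according to their weights. They form at most $(s+1)^d<r$ cells, so some pair is not crossed. A pair with crossing fraction above $(2\ln r)/s$ is left uncrossed with probability below $r^{-2}$. The claim follows by a union bound.

Repeatedly match such a pair among the unmatched points, and double the weights of the halfspaces that cross it. Let $\kappa$ be the largest number of matched pairs crossed by one halfspace. Then
$$
2^\kappa\le(2B+1)^{d+1}\exp\Big(4\log(2B)\sum_{r\le2B}r^{-1/d}\Big),
$$
so $\kappa\le CdB^{1-1/d}\log^2(2B)$.

**Halving.** Form $A'$ by keeping a random point of each pair. For a halfspace $H$, let
$$
E_H=\sum_{x\in A\cap H}(x,1)-2\sum_{x\in A'\cap H}(x,1).
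$$
Integrating the crossing bound over the halfspaces $\{x_j>s\}$, for $s\in[-1,1]$, gives $\sum|x_j-x_j'|\le2\kappa$, where the sum is over matched pairs. Hence $\sum(x_j-x_j')^2\le4\kappa$.

Each coordinate of $E_H$ is thus a sum of independent signs whose squared coefficients sum to at most $5\kappa$. By Hoeffding's inequality and a union bound, some choice of $A'$ satisfies
$$
\max_H\|E_H\|\le Cd\sqrt{\kappa\log(2B)}\le Cd^{3/2}B^{(d-1)/(2d)}\log^{3/2}(2B).
$$

**Streaming.** For each label, keep buffers at levels $j=0,1,\dots$. A point at level $j$ has weight $2^j/n$, and arriving points enter level $0$. When a buffer reaches $2B$ points, move such a half $A'$ to the next level and discard the rest.

At most $n/(2^{j+1}B)$ halvings occur at level $j$. The weighted loss $\tilde f$ of the stored points therefore satisfies
$$
\|\nabla f-\nabla\tilde f\|=\tilde O\big(d^{3/2}B^{-(d+1)/(2d)}\big)
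$$
outside finitely many hyperplanes. The same quantity bounds the Lipschitz constant of $f-\tilde f$. Taking $B=\tilde O(d^3(\lambda\varepsilon)^{-d/(d+1)})$ makes it at most $\sqrt{\lambda\varepsilon}$, and (1) applies. The buffers use $\tilde O(dB)$ bits. ∎

## Appendix B. Proof of Theorem 3.2 (Uniform Sampling)

Let $s$ be the sample size, let $\hat f$ and $\hat F$ be the empirical loss and objective, and let $\hat w$ minimize $\hat F$.

**First term.** For convex $G$-Lipschitz losses with regularizer $\frac\lambda2\|w\|^2$, the stability bound [17, Theorem 13.2 and Corollary 13.6] states that $\mathbb E[f(\hat w)-\hat f(\hat w)]\le4G^2/(\lambda s)$. Here $G=\sqrt2$ and $\mathbb E\hat F(\hat w)\le F^\star$. Thus $\mathbb EF(\hat w)-F^\star\le8/(\lambda s)$, and Markov's inequality gives the first term.

**Localization.** Let $K$ be the set of $\varepsilon$-solutions, and let $\Delta=\sqrt{2\varepsilon/\lambda}$. On $K$ we have $\|w-w^\star\|\le\Delta$ and $f(w)\le2$. Define
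$$
Z=\sup_{w\in K}\big|(\hat f-f)(w)-(\hat f-f)(w^\star)\big|,\qquad V=1+\sup_{w\in K}\hat f(w).
$$
If $Z<\varepsilon$, then $\hat F>\hat F(w^\star)$ on the boundary of $K$, so convexity gives $\hat w\in K$. Moreover, $\mathbb EV\le3+\mathbb EZ$, and always $V\le C/\sqrt\lambda$.

**Covering.** Fix the sample $z_1,\dots,z_s$. The residual vectors $(u_{z_i}(w))_{i\le s}$, for $w\in K$, have an $\ell_\infty$-cover of radius $\alpha$ whose size has logarithm at most
$$
\min\left\{(d+1)\log(1+3\Delta/\alpha),\ \frac{2\Delta^2}{\alpha^2}\log(2s+1)\right\}.\tag{2}
$$
The first bound is volumetric. For the second, start from $w'=w^\star$. While some $|\langle z_i,w-w'\rangle|$ exceeds $\alpha$, move $w'$ by $\pm\alpha z_i/2$, using the sign of that inner product. Each move decreases $\|w-w'\|^2$ by at least $\alpha^2/2$. The final point is therefore described by at most $2\Delta^2/\alpha^2$ signed indices.

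If $|u-u'|\le\alpha$, then
$$
0\le u_+-(u'-\alpha)_+\le\min\{2\alpha,u_+\},
$$
so the square of this difference is at most $2\alpha u_+$. The cover thus gives a cover of the losses in the empirical $L_2$ norm, with radius $r=\sqrt{2\alpha V}$.

Put $\Lambda=\log(ds/(\lambda\varepsilon))$, and bound the minimum in (2) by the geometric mean of its terms. For $r\ge c\varepsilon$, the $L_2$ covering number $\mathcal N(r)$ satisfies
$$
\log\mathcal N(r)\le C\Lambda\sqrt d\,\Delta V/r^2.
$$

**Chaining.** The class of differences $u_z(w)_+-u_z(w^\star)_+$, for $w\in K$, contains zero and is bounded by $\sqrt2\Delta$. Symmetrization and Dudley's entropy integral (see [13]) give, for $r_0=c\varepsilon$,
$$
\mathbb EZ\le Cr_0+\frac C{\sqrt s}\,\mathbb E\int_{r_0}^{\sqrt2\Delta}\sqrt{\log\mathcal N(r)}\,dr
\le Cr_0+C\Lambda^{3/2}\sqrt{\frac{\sqrt d\,\Delta\,(3+\mathbb EZ)}s}.
$$
Choose $c$ small, and then take $s\ge C'\Lambda^3\sqrt d\,\Delta/\varepsilon^2$ with $C'$ large. We obtain $\mathbb EZ\le\varepsilon/20+(\varepsilon/40)\sqrt{3+\mathbb EZ}$, which implies $\mathbb EZ\le\varepsilon/10$. Hence $Z<\varepsilon$ with probability at least $0.9$. Finally, $\sqrt d\,\Delta/\varepsilon^2=\sqrt{2d/(\lambda\varepsilon^3)}$. ∎

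## Appendix C. Proof of Theorem 4.3 (Lattice Cuts)

Put $\eta=1/(72mk)$ and $\delta=1/512$. Write a uniform point of $[0,1]^m$ as $\omega=s\beta$, where $s=\|\omega\|_\infty$. The variables $s$ and $\beta$ are independent, and $s$ has density $ms^{m-1}\le m$. One coordinate of $\beta$ equals $1$, and the others are independent and uniform in $[0,1]$.

### C.1 Rational Directions

Let $\ell=\lceil\log(1/(\delta\eta))\rceil$. Write $\ell=\ell_1+\dots+\ell_m$, where $\ell_1=\lfloor\ell/m\rfloor$ and each $\ell_j\in\{\ell_1,\ell_1+1\}$. Put $B=2^{\ell-\ell_1}$ and $q=2B$. Then
$$
q\le4\cdot2^{\ell(1-1/m)}\le Cmk^{1-1/m}.
$$
Call $\beta$ *good* if there is an integer $1\le p\le q$ such that the nearest integer vector $a$ to $p\beta$ satisfies $\|\beta-a/p\|_\infty\le\eta$. This vector $a$ is nonzero and lies in $\{0,\dots,p\}^m$.

We show that $\beta$ is good with probability at least $1-4\delta$, by a variant of Dirichlet's pigeonhole argument. By symmetry, assume that $\beta=(1,\beta')$. Divide the torus $(\mathbb R/\mathbb Z)^{m-1}$ into $B$ boxes with side lengths $2^{-\ell_2},\dots,2^{-\ell_m}$. With an independent uniform shift $\sigma$, consider the points $\sigma+j\beta'$ for $j=1,\dots,q$.

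At least $q-B=B$ pairs of these points share a box. Any two of the points are independent and uniform. Hence the expected number of pairs that share a box and have index difference at most $\delta q$ is at most $\delta q^2/B=4\delta B$.

By Markov's inequality, with probability at least $1-4\delta$, some pair in a common box has index difference $p>\delta q$. Every coordinate of $p\beta$ is then within $2^{-\ell_1}$ of an integer, and $2^{-\ell_1}/p\le2^{-\ell}/(2\delta)\le\eta$. So $\beta$ is good.

### C.2 An Approximate Fourier Transform

Write $\mathbf e(x)=e^{2\pi ix}$ and $\hat\zeta(\omega)=\sum_X\zeta(X)\,\mathbf e(\langle\omega,X\rangle)$. Norms of functions of $\omega$ are taken in $L_2([0,1]^m;\mathbb C^D)$. Parseval's identity gives $\|\hat\zeta\|^2=\sum_X\|\zeta(X)\|^2$.

For each good $\beta$, use the least admissible $p$. Define a linear map $T$ by
$$
(T\zeta)(s\beta)=\begin{cases}\hat\zeta(sa/p),&\beta\text{ good},\\0,&\text{otherwise.}\end{cases}
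$$
For good $\beta$, the characters at $s\beta$ and $sa/p$ differ by at most $2\pi mk\eta$ at every $X$. A uniformly random $\xi:\mathcal X\to\{\pm1\}^D$ therefore satisfies
$$
\mathbb E\|T\xi-\hat\xi\|^2\le\big(4\delta+(2\pi mk\eta)^2\big)ND\le ND/64.\tag{3}
$$

We next bound $T\zeta$ in terms of $\Gamma=\max_{a,t}\|\Sigma_{a,t}\zeta\|$, where the maximum is over $q$-cuts. Fix a good $\beta$ and put $P=mkp$. For $0\le t<P$, let $s_t$ be the sum of $\zeta(X)$ over $\langle a,X\rangle\le t$. Each $s_t$ is the sum over some $q$-cut, so $\|s_t\|\le\Gamma$. Summation by parts gives
$$
\hat\zeta(\alpha a)=(1-\mathbf e(\alpha))\sum_{t=0}^{P-1}s_t\,\mathbf e(\alpha t)+s_{P-1}\,\mathbf e(\alpha P).
$$
For $0\le\alpha\le1/p$, we have $|1-\mathbf e(\alpha)|\le2\pi/p$. Substituting $\alpha=s/p$ and applying Parseval's identity in $\alpha$ gives
$$
\int_0^1\|\hat\zeta(sa/p)\|^2\,ds\le2\Big(\frac{2\pi}p\Big)^2p\sum_{t<P}\|s_t\|^2+2\Gamma^2\le81\,mk\,\Gamma^2.
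$$
Since the density of $s$ is at most $m$,
$$
\|T\zeta\|\le9m\sqrt k\,\Gamma.\tag{4}
$$

### C.3 Packing

By (3) and Markov's inequality, at least half of all maps $\xi$ both belong to $\mathcal G$ and satisfy $\|T\xi-\hat\xi\|\le\sqrt{ND}/4$. A Hamming ball of radius $ND/4$ contains at most a fraction $e^{-ND/8}$ of all maps. We can therefore greedily select at least $e^{ND/8}/2$ of these maps with pairwise Hamming distance at least $ND/4$.

Any two selected maps satisfy $\|\hat\xi-\hat\xi'\|\ge\sqrt{ND}$, and hence $\|T(\xi-\xi')\|\ge\sqrt{ND}/2$. Inequality (4) completes the proof. ∎

## Appendix D. Proof of Theorem 4.4 (Low-Dimensional Bound)

Let $U$ be the minimum in the statement. Put $N=\lfloor c_1d^{-6}U\rfloor$ for a small constant $c_1$. We may assume that $N$ exceeds any given absolute constant. Otherwise the claim follows from $S\ge1$, which holds because the constant streams $(0,+1)$ and $(0,-1)$ have no common $\varepsilon$-solution.

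**Prefixes.** Put $k=\lceil N^{1/d}\rceil$, and take any $N$-point set $\mathcal X\subseteq\{0,\dots,k-1\}^d$. Apply Theorem 4.3 with $m=d$, $D=1$ and $\mathcal G$ the set of all maps. Keep the selected maps that have the most common number of positive entries. At least $e^{N/8}/(2N+2)$ remain.

Let $\rho=1/200$. For each $X$ with $\xi(X)=1$, the prefix of $\xi$ has a positive example of mass $\rho/N$ at $X/(8k\sqrt d)$. All prefixes have the same total mass.

**Probes.** For a $q$-cut $(a,t)$, define $w=(\theta,b)$ by
$$
\theta=\frac{4a}{\|a\|},\qquad b=1-\frac{t+1/2}{2k\sqrt d\,\|a\|}\in[1/2,1].
$$
The example for $X$ has residual
$$
\frac{t+1/2-\langle a,X\rangle}{2k\sqrt d\,\|a\|}.
$$
It is active exactly when $\langle a,X\rangle\le t$, and its residual has absolute value at least $1/(4kdq)$. By the sphere rule, the loss of every prefix is affine on the ball around $w$ of radius
$$
\tau=\frac1{8kdq}\ge c\,d^{-2}N^{-(2d-1)/d^2}.
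$$

Take distinct $\xi,\xi'$ and the cut supplied by Theorem 4.3. Let $G,G'$ be the gradients of their prefix losses at $w$, and put $v=(G-G')/2$. The last coordinate of $v$ gives
$$
\|v\|\ge\frac\rho{4N}\,|\Sigma_{a,t}(\xi-\xi')|\ge c\,d^{-1}N^{-(d+1)/(2d)}.
$$
It follows that $\tau\|v\|\ge c\,d^{-3}N^{-(d^2+5d-2)/(2d^2)}$. Since $2d^2/(d^2+5d-2)\le2$, a sufficiently small $c_1$ ensures that
$$
\|v\|^2>4\lambda\varepsilon\qquad\text{and}\qquad\tau\|v\|>4\varepsilon.\tag{5}
$$

**Suffixes.** Apply Lemma 4.2 with $g=-(G+G')/2-\lambda w$. This is allowed because $\|g\|\le\sqrt2\rho+\sqrt{17}\lambda\le1/64$. Since $\tau\le1/8$, the loss of this suffix is also affine on the ball of radius $\tau$. The two objectives $F$ and $F'$ have gradients $v$ and $-v$ at $w$.

Put $h=\min\{\tau,\|v\|/\lambda\}$. By (5),
$$
F\big(w-hv/\|v\|\big)=F(w)-h\|v\|+\frac{\lambda h^2}2<F(w)-2\varepsilon.
$$
Every $2\varepsilon$-solution $\hat w$ of $F$ thus has $F(\hat w)<F(w)$. By convexity, $\langle v,\hat w-w\rangle<0$. The same argument shows that every $2\varepsilon$-solution of $F'$ has $\langle v,\hat w-w\rangle>0$. So the suffix separates the two prefixes.

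The suffix is determined by the cut and by $G+G'$. The latter is determined by a sum of at most $2N$ integer vectors $(X,1)$, so it takes at most $(2Nk+1)^{d+1}$ values. Hence $\log Q=O(d\log(dN))=O(d^2L)$. Lemma 4.1 gives $S\ge cN/(d^2L)$. ∎

## Appendix E. Proof of Theorem 4.5 (High-Dimensional Bound)

Put $m=\lceil L\rceil$, $D=d-2m-1\ge d/2$ and $\rho=1/200$. Define
$$
M=\left\lceil C_1m^5\sqrt{\frac\varepsilon{\lambda d}}\right\rceil,\qquad N=\left\lfloor\frac{c_1}{m^2\lambda\varepsilon M^2}\right\rfloor.
$$
We first choose $c_1$ small, then $C_1$ large, and finally the constant in $\varepsilon\le cL^{-9}$ small.

If $M=1$, then $\lambda M^2\le10^{-3}$ by assumption. Otherwise, $\lambda M^2\le4C_1^2m^{10}\varepsilon/d\le10^{-3}$. It follows that $N\ge c_1/(2m^2\lambda\varepsilon M^2)\ge1$ and $MN\le1/(\lambda\varepsilon)\le2^m$.

**Prefixes.** Choose $\mathcal X,\mathcal Y\subseteq\{0,1\}^m$ with $|\mathcal X|=N$ and $|\mathcal Y|=M$. Write a map $\xi:\mathcal X\to\{\pm1\}^{MD}$ as a family of blocks $\xi_Y:\mathcal X\to\{\pm1\}^D$, indexed by $Y\in\mathcal Y$. Its prefix consists of the $MN$ positive examples
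$$
\left(0,\ \frac Y{2\sqrt m},\ \frac X{2\sqrt m},\ \frac{\xi_Y(X)}{2\sqrt D}\right),
$$
each of mass $\rho/(MN)$. We call the last $D$ coordinates the *payload*.

**Probes.** Let $q=O(m)$ be given by Theorem 4.3 with $k=2$. A probe consists of a group $Y_0\in\mathcal Y$ and a $q$-cut $(a,t)$. The number $Q$ of probes satisfies $\log Q=O(m\log m)$. On binary vectors, the function
$$
\varphi(Y,X)=t+\tfrac12-\langle a,X\rangle-(mq+1)\,\|Y-Y_0\|_1
$$
is affine. It is at least $1/2$ if $Y=Y_0$ and $\langle a,X\rangle\le t$, and at most $-1/2$ otherwise.

Put $\sigma=cM/m^3$. Choose the bias and the weights on the $(Y,X)$ coordinates so that the residuals equal $\sigma\varphi(Y,X)$. These weights have norm $O(\sigma m^3)$, and $|b-1|=O(\sigma m^3)$. Both quantities are at most $M$ for a small absolute constant $c$.

Set the first weight to $4M$ and the payload weights to zero. The resulting $w=(\theta,b)$ satisfies
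$$
4M\le\|\theta\|\le\|w\|\le5M,\qquad|b|\le2M.
$$

**Suffixes.** Let $G_0$ be the gradient of the prefix loss at $w$, with its payload coordinates set to zero. It does not depend on $\xi$. The active mass is at most $\rho/M$, so
$$
\|G_0+\lambda w\|\le\frac{\sqrt2\rho}M+5\lambda M\le\frac1{80M}.
$$
Lemma 4.2 gives a suffix with gradient $-G_0-\lambda w$. This suffix depends only on the probe, and its examples have zero payload.

**The optimum.** Let $v_\xi$ be the vector supported on the payload with value
$$
v_\xi=\frac\rho{2\lambda MN\sqrt D}\,\Sigma_{a,t}\,\xi_{Y_0}.
$$
Then $\nabla F(w)=-\lambda v_\xi$. If adding $v_\xi$ to $w$ changes every prefix residual by less than $\sigma/2$, all residuals keep their signs. In that case $\nabla F(w+v_\xi)=0$, so $w^\star=w+v_\xi$.

For a random $\xi$, the inner product $\langle\Sigma_{a,t}\xi_{Y_0},\xi_Y(X)\rangle$ consists of at most one diagonal term, equal to $D$, and a sum of at most $ND$ independent signs. Apply Hoeffding's inequality and a union bound over probes and examples. For a set $\mathcal G$ containing at least three quarters of all maps, all these inner products have absolute value at most $D+Cm\sqrt{ND}$.

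For $\xi\in\mathcal G$, the change in any residual, divided by $\sigma$, is therefore at most
$$
C\left(\frac{m^3}{\lambda M^2N}+\frac{m^4}{\lambda M^2\sqrt{ND}}\right)\le C\left(\frac{m^5\varepsilon}{c_1}+\frac1{C_1\sqrt{c_1}}\right)<\frac12.
$$
Thus $w^\star=w+v_\xi$ for every $\xi\in\mathcal G$ and every probe.

**Separation.** Apply Theorem 4.3 to $\mathcal G$, with $MD$ in place of $D$. It gives at least $e^{MND/8}/2$ maps. For any two of them, averaging the squared norm over the $M$ blocks gives a probe with
$$
\|\Sigma_{a,t}(\xi_{Y_0}-\xi'_{Y_0})\|\ge\frac{\sqrt{ND}}{18\sqrt2\,m}.
$$
For this probe and small $c_1$,
$$
\|v_\xi-v_{\xi'}\|\ge\frac c{\lambda Mm\sqrt N}\ge\frac c{\sqrt{c_1}}\sqrt{\frac\varepsilon\lambda}>4\sqrt{\frac\varepsilon\lambda}.
$$
By Fact 1, the two objectives have no common $2\varepsilon$-solution. Lemma 4.1 now gives
$$
S\ge\frac{cMND}{m^2}\ge\frac{c\,d}{m^4\lambda\varepsilon M}.
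$$
Substituting the value of $M$ completes the proof. ∎

## Appendix F. Proof of Theorem 5.1 (Weak Regularization)

### F.1 Subset-Sum Summaries

We treat the two labels separately. For label $y$, put $\vartheta=y\theta$ and $t=1-yb$. The total loss of a multiset $A$ of points with this label is
$$
\Phi_A(\vartheta,t)=\sum_{x\in A}(t-\langle\vartheta,x\rangle)_+=\max_{A'\subseteq A}\Big(t|A'|-\Big\langle\vartheta,\sum_{x\in A'}x\Big\rangle\Big).
$$
This is the support function of the lift zonoid of $A$ [18], up to normalization and sign.

A *summary* $V$ of $A$ is a set of pairs $(s,p)=(\sum_{x\in A'}x,|A'|)$ that includes $(0,0)$. Put
$$
\Phi_V(\vartheta,t)=\max_{(s,p)\in V}\big(tp-\langle\vartheta,s\rangle\big).
$$
Then $0\le\Phi_V\le\Phi_A$. Summaries merge by Minkowski addition, since $\Phi_{V+V'}=\Phi_V+\Phi_{V'}$. Each pair takes $\tilde O(d)$ bits.

We keep at most one summary for each block size $2^j$. Whenever two summaries have the same block size, we merge them and then *thin* the result by keeping a subset that includes $(0,0)$. Each example undergoes at most $J=\lceil\log n\rceil$ thinnings.

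### F.2 Dimension One

After rounding, the points are multiples of $1/W$, where $\log W=O(L)$. The function $\phi(t)=\Phi_V(1,t)$ is convex and piecewise linear, with integer slopes in $[0,n]$. Its nonzero values at breakpoints lie in $[1/(nW),3n^2]$.

Keep the zero piece and the first piece of positive slope. For each later piece, round its slope and its value at its left endpoint down to powers of $1+\eta$. Group the pieces for which both results agree. Both quantities are increasing, so there are $O(\eta^{-1}\log(nW))$ groups, each consisting of consecutive pieces. Keep the first and last piece of every group.

Suppose that $t$ lies in a discarded piece, and that the first piece of its group starts at $t_0$ with slope $p_0$. At $t$, the line of that first piece falls below $\phi$ by at most
$$
\eta p_0(t-t_0)\le\eta\big(\phi(t)-\phi(t_0)\big)\le\eta^2\phi(t).
$$
Do the same for $\vartheta=-1$. By homogeneity and continuity, thinning loses at most a factor $1-\eta^2$ at every $(\vartheta,t)$.

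With $\eta=\sqrt{\varepsilon/J}$, the summaries use $\tilde O(\varepsilon^{-1/2})$ bits and give a function $\tilde f$ with $(1-\varepsilon)f\le\tilde f\le f$. The minimizer of $\tilde f+\frac\lambda2\|\cdot\|^2$ has objective value at most $F^\star/(1-\varepsilon)\le F^\star+2\varepsilon$.

### F.3 Upper Bound in Fixed Dimension

We use two known results.

- Every nonempty compact convex subset of the unit ball of $\mathbb R^d$ is within Hausdorff distance $h$ of the convex hull of $O_d(h^{-(d-1)/2})$ of its points [19].
- For $M\ge1$ and any distribution $P$ on $\mathbb R^{d+1}$, let $\hat P$ be the empirical distribution of $O_d(\varepsilon^{-2}M\log(2M))$ samples. With probability at least $0.9$, every halfspace $H$ satisfies $|\hat P(H)-P(H)|\le\varepsilon(P(H)+1/M)$ [20].

**Thinning.** For each $p=(1+\eta)^j\le n$ with $j\ge0$, the set $K_p=\{x:(px,p)\in\operatorname{conv}V\}$ is a convex subset of the unit ball. If it is nonempty, approximate it by the first result. For each chosen point $x$, use Carathéodory's theorem to keep $d+2$ elements of $V$ whose convex hull contains $(px,p)$. This gives a summary $V'$ of size $O_d(h^{-(d-1)/2}\eta^{-1}\log n)$.

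Let $(s,p')\in V$ with $p'\ge1$, and choose a grid value $p\in[(1-\eta)p',p']$. Since $(0,0)\in V$, we have $s/p'\in K_p$. Hence some $x$ within distance $h$ of $s/p'$ has $(px,p)\in\operatorname{conv}V'$. It follows that
$$
\Phi_{V'}(\vartheta,t)\ge(1-\eta)\,\Phi_V(\vartheta,t-h\|\vartheta\|).
$$
The sum $\tilde\Phi$ of the functions of the final summaries therefore satisfies
$$
(1-\eta)^J\,\Phi_A(\vartheta,t-Jh\|\vartheta\|)\le\tilde\Phi(\vartheta,t)\le\Phi_A(\vartheta,t).\tag{6}
$$

**Estimation.** Put
$$
M=\lambda^{-(d-1)/(2d+2)},\qquad\eta=\frac\varepsilon J,\qquad h=\frac{\varepsilon M\sqrt\lambda}{2J}.
$$
For $\|w\|\le2/\sqrt\lambda$, split each loss as $u_+=(u-M)_++\min\{u_+,M\}$.

Estimate the average of the first term by evaluating $\tilde\Phi/n$ at $t-M$. At most a fraction $f(w)/M$ of the residuals exceed $M$. By (6), the error is at most
$$
J\eta f(w)+Jh\|\theta\|f(w)/M\le2\varepsilon f(w).
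$$
The average of the second term is $\int_0^MP(u>r)\,dr$, where $P$ is the uniform distribution on the stream. By the second result, a uniform sample estimates it to within $\varepsilon(f(w)+1)$, simultaneously for all $w$.

The combined estimate $\tilde f$ satisfies $|\tilde f-f|\le3\varepsilon(1+f)$ on the ball. Since $F^\star\le1$, minimizing $\tilde f+\frac\lambda2\|\cdot\|^2$ over the ball gives an $O(\varepsilon)$-solution. For fixed $d$ and $\varepsilon$, the memory is
$$
\tilde O\big(M+(M\sqrt\lambda)^{-(d-1)/2}\big)=\tilde O(M).
$$

### F.4 Lower Bound in Fixed Dimension

As in [2], we encode bits by points on a sphere. We may assume that $\lambda$ is small in terms of $d$, and that $\varepsilon\le1/16$. Put
$$
R=\frac1{11\sqrt\lambda},\qquad M=\lfloor c_dR^{(d-1)/(d+1)}\rfloor,\qquad h=\frac{4M}R,
$$
where $c_d>0$ is small and depends only on $d$. The unit sphere contains $\Omega_d(h^{-(d-1)/2})$ points with pairwise distance at least $\sqrt{2h}$. We can therefore choose unit vectors $e_1,\dots,e_M$ with $\langle e_i,e_j\rangle\le1-h$ for $i\ne j$.

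For $I\subseteq\{1,\dots,M\}$, the prefix has $M$ positive examples, each of mass $1/(2M)$. The $j$th is at $e_j$ if $j\in I$, and at the origin otherwise. Suffix $j$ has a positive example at $x_+=(1-h)e_j$ and a negative example at $x_-=(1-h+1/R)e_j$, each of mass $1/4$.

Suppose that $j\notin I$. The classifier $x\mapsto1-2R(\langle e_j,x\rangle-1+h)$ has zero loss and squared norm at most $13R^2$. Hence $F^\star\le1/16$. Every $2\varepsilon$-solution $\psi(x)=\langle\theta,x\rangle+b$ then has objective value below $1/4$, so
$$
(1-\psi(x_+))_++(1+\psi(x_-))_+\le1.
$$
This gives $\psi(x_-)\le0$ and $\psi(x_+)-\psi(x_-)\ge1$. Extrapolating along $e_j$ gives $1-\psi(e_j)\ge hR=4M$.

For any prefix whose set contains $j$, this classifier has objective value at least $2$, so it is not a $2\varepsilon$-solution. Thus $M$ suffixes separate all $2^M$ prefixes. Lemma 4.1 gives $S=\tilde\Omega(M)=\tilde\Omega(\lambda^{-(d-1)/(2d+2)})$. ∎
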